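\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Aset}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gc}{\gamma_{\mathrm c}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]

\title{Sample-Path Analysis of Dueling Q-Learning:\\
A Sharp Transition from Bounded Iterates to Power-Law Tails}
\author{Claude}
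\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tabular Q-learning keeps its iterates in a fixed box, whatever samples it receives. Dueling Q-learning shares each temporal-difference error among the actions of a state, and its existing guarantees are derived from the mean dynamics. We ask whether it also has a deterministic bound, and we find an exact threshold. Let $m$ be the number of actions, let $\chi$ be the condition number of the value/advantage gain matrix, and set $\gc=1/m+(1-1/m)/\chi$. For discount factors below $\gc$, the iterates obey a sharp bound on every Markov decision process (MDP) and every sample sequence. From $\gc$ on, they are almost surely unbounded under independent sampling, for every constant step-size, on every MDP that satisfies a three-state nondegeneracy condition. Above $\gc$, even when the mean dynamics are stable, the stationary tail lies between two power laws with exponents of order one over the step-size. The proofs rest on an invariant polytope that determines exactly how far the update can overshoot its targets. The same polytope gives almost sure convergence under arbitrary adaptive exploration, in a larger range of gains than earlier explicit conditions allow.
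\end{abstract}

\section{Introduction}
A basic property of Q-learning~\cite{watkins} is that an update never passes its target. If the rewards lie in $[0,1]$, the discount factor is $\gamma$, and the table starts at zero, then all iterates remain in $[0,1/(1-\gamma)]$. This fact requires no assumption on the samples, and many finite-time analyses begin with it. The dueling architecture~\cite{wang} writes the Q-function as a state value plus centered advantages. In its tabular form~\cite{daley}, one sample changes the estimates of all actions at the sampled state, so the argument no longer applies.

Lee~\cite{lee} recently analyzed this algorithm with a value gain $\alpha$ and an advantage gain $\beta$. With $m$ actions, it is Q-learning preconditioned by a matrix with the two eigenvalues $m\alpha$ and $\beta$. If the joint spectral radius (JSR) of the conditional-mean dynamics is below one, the expected error is eventually $O(\sqrt\alpha)$. That proof uses a noise bound that grows with the iterate, and the accompanying experiment shows larger late fluctuations than for Q-learning. This leads to our question: \emph{are the iterates of dueling Q-learning bounded, and if not, how large are their excursions?}

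The answer is governed by
\begin{equation}\label{eq:gc}
 \chi:=\max\left\{\frac{m\alpha}{\beta},\frac{\beta}{m\alpha}\right\},
 \qquad
 \gc:=\frac1m+\left(1-\frac1m\right)\frac1\chi,
 \qquad
 \Lambda:=\frac1{\gc}.
\end{equation}
We first study a single state. If its initial estimates and its targets lie in $[l,h]$, then its largest estimate stays in $[l,\,l+\Lambda(h-l)]$, and the factor $\Lambda$ is exact (Theorem~\ref{thm:overshoot} and Lemma~\ref{lem:attain}). For $\gamma<\gc$, this gives a deterministic bound on every MDP, in which the horizon $1/(1-\gamma)$ becomes $1/(\gc-\gamma)$ (Theorem~\ref{thm:bounded}).

We then show that the threshold is attained on a large class of MDPs. The class contains every MDP with at least three states, positive transition probabilities, and rewards $r(s,a)$ whose maximum over $a$ is not constant in $s$. On each such MDP, with independent samples and a constant step-size $\eta$, the iterates are almost surely unbounded if and only if $\gamma\ge\gc$. If $\gamma>\gc$ and Lee's JSR condition holds, then for small $\eta$ and large $x$ every stationary law satisfies
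\[
 x^{-c_1/\eta}\le\Prob(\norm{Q}_\infty>x)\le x^{-c_2/\eta}
\]
(Theorem~\ref{thm:main}). The threshold does not depend on the rewards, the transition probabilities, the sampling distribution, or the step-size.

For the usual choice $\alpha=\beta$, one has $\gc=(2m-1)/m^2$. This is $3/4$ for two actions and about $0.108$ for eighteen, so common discount factors lie above it. When $m\alpha\ge\beta$, the number $\Lambda$ is also the factor by which dueling increases the gain on the action-common component, for a given gain on the sampled entry. Thus this component cannot be accelerated by a factor $1/\gamma$ without losing boundedness.

Our bounds below $\gc$ and our convergence theorem cover online trajectories. The unboundedness results concern independent or freely ordered samples, and we do not claim them for a single trajectory.

\section{Related Work}
Wang et al.~\cite{wang} introduced dueling networks, and Daley et al.~\cite{daley} derived their tabular update. Tang et al.~\cite{tang} studied the related VA-learning algorithm and listed the off-policy stability of the dueling parameterization as an open question. The closest work is~\cite{lee}, from which we take the two-gain recursion and its switching representation. Saha et al.~\cite{saha} proved almost sure convergence and mean-square bounds for V-SHARE, an importance-weighted variant, under a fixed ergodic behavior policy. Their almost sure boundedness result uses diminishing step-sizes and stable mean dynamics. Neither analysis gives a bound for all sample sequences or a lower bound on tails. Remark~\ref{rem:compare} compares the convergence conditions.

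Boundedness of ordinary Q-learning is classical~\cite{tsitsiklis,gosavi}. The emergence of power laws from occasionally expanding random maps goes back to Kesten~\cite{kesten} and has been studied for stochastic gradient methods~\cite{gurbuzbalaban,hodgkinson}. For linear stochastic approximation with step-size $\eta$, Srikant and Ying~\cite{srikant} bounded moments of order $o(1/\eta)$ and showed that higher moments can be infinite. Our upper tail bound is of the same type and uses a smoothed contraction norm, as in~\cite{chen}. The new part is the exact boundary between bounded support and polynomial tails for a nonlinear tabular algorithm.

Within one state, the update is a relaxed Gauss--Seidel step, or equivalently a relaxed projection onto a moving hyperplane. Products of projections onto finitely many affine subspaces have bounded orbits~\cite{meshulam,bauschke}. That qualitative statement does not suffice here, because bootstrapping feeds the bound back into the targets and makes the exact constant decisive. Our polytope was suggested by mass-spreading arguments on a line~\cite{anderson,paterson}.

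\section{Preliminaries}
\subsection{Notation and discounted Markov decision processes}
We write $\norm{\cdot}$ for the maximum norm, $e_a$ for a standard basis vector, and $\one$ for the all-ones vector. The MDP has a finite state set $\Sset$, actions $\Aset=\{1,\ldots,m\}$ with $m\ge2$, transition probabilities $P(s'\mid s,a)$, rewards $r(s,a,s')\in[r_-,r_+]$, and discount factor $\gamma\in(0,1)$. We call $Q(s,\cdot)\in\R^m$ the \emph{row} of state $s$ and set $V_Q(s):=\max_aQ(s,a)$, abbreviated to $v_s$ when $Q$ is clear. The Bellman optimality operator $F$ is a $\gamma$-contraction with fixed point $Q^\star$. The initial table $Q_0$ is deterministic.

\subsection{Dueling Q-learning}
A sample $(s_k,a_k,s_k')$ has target and temporal-difference error
\[
 u_k:=r(s_k,a_k,s'_k)+\gamma V_{Q_k}(s'_k),\qquad \delta_k:=u_k-Q_k(s_k,a_k).
\]
With gains $\alpha,\beta>0$, dueling Q-learning adds $[\alpha+\beta(\one\{b=a_k\}-1/m)]\delta_k$ to $Q_k(s_k,b)$ for every $b$~\cite[Section~6.2]{lee}. Define
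\[
 \eta:=\alpha+\beta\left(1-\frac1m\right),\qquad
 \tau:=\frac{\alpha-\beta/m}{\eta},\qquad
 G:=(1-\tau)I+\tau\one\one^\top .
\]
We keep the ratio $\alpha/\beta$, and hence $\tau$, fixed. Allowing the common scale to vary, the recursion is
\begin{equation}\label{eq:update}
 Q_{k+1}(s_k,\cdot)=Q_k(s_k,\cdot)+\eta_k\delta_k\,Ge_{a_k},\qquad \eta_k\in[0,1],
\end{equation}
with all other rows unchanged. The matrix $G$ has unit diagonal and the positive eigenvalues $\lambda:=1+(m-1)\tau=m\alpha/\eta$ and $1-\tau=\beta/\eta$. Put $\nu:=1+(m-2)\tau>0$. Substitution in \eqref{eq:gc} gives
\begin{equation}\label{eq:Lambda}
 \Lambda=\begin{cases}1+(m-1)\tau,&\tau\ge0,\\ 1+(m-1)|\tau|/\nu,&\tau<0.\end{cases}
\end{equation}
Standard Q-learning is the case $\tau=0$, for which $\Lambda=1$.

\subsection{Switched linear systems and the JSR}
The JSR of a finite matrix family $\mathcal H$ is $\rho(\mathcal H):=\lim_k\max_{M_i\in\mathcal H}\norm{M_k\cdots M_1}^{1/k}$. It is below one exactly when all members of $\mathcal H$ are strict contractions in a common norm~\cite{jungers}.

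In the \emph{i.i.d.\ model}, the samples are independent with law $d(s,a)P(s'\mid s,a)$, where every $d(s,a)$ is positive. Let $D:=\operatorname{diag}(d)$, and let $\F_k$ be the history before the $k$th sample. For a deterministic policy $\pi$, put $(\Gamma^\pi Q)(s):=Q(s,\pi(s))$. With tables ordered in action blocks, the mean modes are
\[
 A_\pi(\eta):=I-\eta(G\otimes I)D(I-\gamma P\Gamma^\pi).
\]
By~\cite[Lemma~5.7 and Section~6.2]{lee}, for a constant step-size $\eta$,
\begin{equation}\label{eq:mean}
 \E[Q_{k+1}-Q^\star\mid\F_k]=M_k(Q_k-Q^\star),\qquad M_k\in\operatorname{co}\{A_\pi(\eta)\}_\pi .
\end{equation}
The hypothesis of the error bound in~\cite[Theorem~6.1]{lee} is
\begin{equation}\label{eq:jsr}
 \rho(\{A_\pi(\bar\eta)\}_\pi)<1\quad\text{for some }\bar\eta>0.
\end{equation}

\section{Deterministic bounds for dueling Q-learning}
This section uses no probability. We first treat the targets of one row as external inputs and then close the bootstrapping loop.

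\subsection{Updates within one state}
A \emph{move} at action $a$ with target $u$ is the map
\[
 q\longmapsto q+\eta(u-q_a)Ge_a,\qquad q\in\R^m,\quad\eta\in[0,1].
\]
It is \emph{complete} if $\eta=1$. A \emph{sweep} over $J\subseteq\Aset$ makes one complete move at each action of $J$ in a fixed order.

\begin{lemma}\label{lem:moves}
\emph{(i)} Consecutive moves with the same action and target and with step-sizes $\eta_1,\ldots,\eta_n$ amount to one move with step-size $1-\prod_i(1-\eta_i)$.

\emph{(ii)} Starting from $q$, repeated sweeps over $J$ with fixed targets $(u_a)_{a\in J}$ converge to the unique point of $q+\operatorname{span}\{Ge_a:a\in J\}$ whose $a$th coordinate is $u_a$ for every $a\in J$.
\end{lemma}
\begin{proof}
In (i), each move follows the direction $Ge_a$ and multiplies $u-q_a$ by $1-\eta_i$. Statement (ii) is the convergence of the Gauss--Seidel method for the positive definite matrix $(G_{ab})_{a,b\in J}$.
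\end{proof}

\subsection{The overshoot factor}
The next theorem takes the place of the invariant box of Q-learning.

\begin{theorem}\label{thm:overshoot}
Suppose that $q$ is obtained from a point of $[l,h]^m$ by finitely many moves with targets in $[l,h]$. Then
\begin{equation}\label{eq:overshoot}
 h-\Lambda(h-l)\le q_a\le l+\Lambda(h-l)\quad(a\in\Aset),
 \qquad \max_aq_a\ge l .
\end{equation}
\end{theorem}
\begin{proof}
The case $l=h$ is trivial. Moves commute with a common affine change of all coordinates and targets, so assume $[l,h]=[-1,1]$. The claims become $\norm q\le2\Lambda-1$ and $\max_aq_a\ge-1$.

Write $q=G\theta$. A complete move at $a$ changes only $\theta_a$, and the new value is
\begin{equation}\label{eq:theta}
 \theta_a'=u-\tau\sum_{b\ne a}\theta_b .
\end{equation}
We construct a polytope $\mathcal K$ that contains $0$ and is invariant under complete moves with $|u|\le1$. By convexity, it is invariant under all moves with $|u|\le1$. It also contains $[-1,1]^m$, by Lemma~\ref{lem:moves}(ii) started at $0$ with $J=\Aset$.

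\emph{Case $\tau\ge0$.} Write $\theta(J):=\sum_{a\in J}\theta_a$ and define
\[
 f(j):=j+\frac{\tau}{1-\tau}\,j(m-j),\qquad
 \mathcal K:=\{G\theta:\ |\theta(J)|\le f(|J|)\text{ for all }J\subseteq\Aset\}.
\]
A move at $a$ leaves $\theta(J)$ unchanged if $a\notin J$. If $a\in J$ and $|J|=j$, then \eqref{eq:theta} gives
\[
 \theta'(J)=u+(1-\tau)\theta(J\setminus\{a\})-\tau\theta(\Aset\setminus J).
\]
Since $(1-\tau)f(j-1)=j-1+\tau(j-1)(m-j)$, we obtain
\[
 |\theta'(J)|\le1+(1-\tau)f(j-1)+\tau f(m-j)
 =j+\left(\tau+\frac{\tau^2}{1-\tau}\right)j(m-j)=f(j).
\]
Thus $\mathcal K$ is invariant. On $\mathcal K$,
\[
 |q_a|=|(1-\tau)\theta_a+\tau\theta(\Aset)|\le(1-\tau)f(1)+\tau m=1+2(m-1)\tau=2\Lambda-1 .
\]
A move with $u\ge q_a$ lowers no coordinate, and a move with $u<q_a$ leaves $q_a\ge u\ge-1$. Hence $\max_aq_a\ge-1$ is also preserved.

\emph{Case $\tau<0$.} Put $\sigma:=-\tau$, so that $\lambda=1-(m-1)\sigma$ and $\nu=1-(m-2)\sigma$. Define
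\[
 \mathcal K:=\{G\theta:\ |\theta_a|\le1/\lambda,\ |\theta_a-\theta_b|\le2/\nu\text{ for all }a,b\}.
\]
By \eqref{eq:theta}, $|\theta_a'|\le1+(m-1)\sigma/\lambda=1/\lambda$. For $b\ne a$,
\[
 |\theta'_a-\theta_b|=\Bigl|u-\lambda\theta_b+\sigma\sum_{i\ne a,b}(\theta_i-\theta_b)\Bigr|
 \le2+\frac{2(m-2)\sigma}{\nu}=\frac2\nu .
\]
Thus $\mathcal K$ is invariant. On $\mathcal K$,
\[
 |q_a|=\Bigl|\lambda\theta_a+\sigma\sum_{b\ne a}(\theta_a-\theta_b)\Bigr|\le1+\frac{2(m-1)\sigma}{\nu}=2\Lambda-1,
\]
and $\max_aq_a\ge m^{-1}\sum_aq_a=\lambda m^{-1}\sum_a\theta_a\ge-1$.
\end{proof}

The upper bound can be approached from any starting point with only two target values.

\begin{lemma}\label{lem:attain}
There is $y\in\R^m$ with $y_1=\Lambda$ such that the linear map
\[
 (q,l,h)\longmapsto l\one+(h-l)y,\qquad (q,l,h)\in\R^m\times\R\times\R,
\]
is a limit of maps given by finite sequences of complete moves, each with target $l$ or $h$.
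\end{lemma}
\begin{proof}
Each such sequence defines a linear map of $(q,l,h)$, so pointwise convergence suffices.

Let $\tau<0$. Repeated sweeps over $\Aset$ with target $h$ lead to $h\one$. Repeated sweeps over $\{2,\ldots,m\}$ with target $l$ then add $\nu^{-1}(l-h)\sum_{b\ge2}Ge_b$. By \eqref{eq:Lambda}, the result is $l\one+(h-l)\Lambda e_1$.

Let $\tau\ge0$, and consider the gaps $z_j:=q_j-q_{j+1}$ for $1\le j<m$. A \emph{forward sweep} visits $1,\ldots,m$ with target $h$. Its successive errors satisfy $\delta_1=h-q_1$ and $\delta_{j+1}=(1-\tau)\delta_j+z_j$, and it ends at $q'_j=h+\tau\sum_{i>j}\delta_i$. Hence $z_j'=\tau\delta_{j+1}$, and
\begin{equation}\label{eq:forward}
 q'_m=h,\qquad z'_j=(1-\tau)z'_{j-1}+\tau z_j,\qquad z'_0:=\tau(h-q_1).
\end{equation}
Symmetrically, a \emph{backward sweep} visits $m,\ldots,1$ with target $l$ and gives
\begin{equation}\label{eq:backward}
 q'_1=l,\qquad z'_j=(1-\tau)z'_{j+1}+\tau z_j,\qquad z'_m:=\tau(q_m-l).
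\end{equation}
In both cases each new gap is a convex combination of the old gaps and the boundary value $z'_0$ or $z'_m$. The boundary value has weight at least $\omega:=(1-\tau)^{m-1}>0$.

Now alternate the two sweeps. From the second sweep on, the boundary value is $\tau(h-l)$, so all gaps converge to $\tau(h-l)$. The rows obtained after forward sweeps therefore converge to $l\one+(h-l)y$ with $y_j=1+(m-j)\tau$.
\end{proof}

For example, let $m=2$ and $\alpha=\beta$, so that $\tau=1/3$. With targets $1,1,0,0$ at actions $1,2,2,1$, the limiting cycle is
\[
 (0,-\tfrac13)\to(1,0)\to(\tfrac43,1)\to(1,0)\to(0,-\tfrac13).
\]

\subsection{Boundedness in Q-space}
We next apply Theorem~\ref{thm:overshoot} to all rows at once.

\begin{theorem}\label{thm:bounded}
Let $Q_k$ follow \eqref{eq:update} with arbitrary samples, and put $l:=\min\{r_-/(1-\gamma),\min Q_0\}$. Then $V_{Q_k}(s)\ge l$ for all $k$ and $s$. If $\gamma<\gc$, then for all $k,s,a$,
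\[
 l-(\Lambda-1)w\le Q_k(s,a)\le l+\Lambda w,\qquad
 w:=\max\left\{\max Q_0-l,\ \frac{r_+-(1-\gamma)l}{1-\gamma\Lambda}\right\}.
\]
In particular, for $\gamma<\gc$, rewards in $[0,1]$, and $Q_0=0$,
\begin{equation}\label{eq:horizon}
 0\le V_{Q_k}(s)\le\frac1{\gc-\gamma}.
\end{equation}
For every constant step-size $\eta\in(0,1]$, the upper bound in \eqref{eq:horizon} is best possible.
\end{theorem}
\begin{proof}
Suppose that all targets before time $k$ are at least $l$. Theorem~\ref{thm:overshoot}, with $h$ sufficiently large, gives $V_{Q_k}\ge l$. Hence $u_k\ge r_-+\gamma l\ge l$, and the first claim follows by induction.

Let $\gamma\Lambda<1$, and suppose that all earlier targets lie in $[l,l+w]$. Theorem~\ref{thm:overshoot} gives the stated bounds at time $k$. Consequently $u_k\le r_++\gamma(l+\Lambda w)\le l+w$, which completes the second induction.

For sharpness, take three states with positive transition probabilities. Give reward one to transitions between states $2$ and $3$, give reward zero otherwise, and never update state $1$. By Lemmas~\ref{lem:moves}(i) and~\ref{lem:attain}, updates of row $2$ can bring $Q(2,1)$ arbitrarily close to $\Lambda(1+\gamma v_3)$. The same holds with $2$ and $3$ exchanged. The iterates of $v\mapsto\Lambda(1+\gamma v)$ converge to $1/(\gc-\gamma)$.
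\end{proof}

One could instead try to prove boundedness with the switching family of single samples,
\[
 \mathcal M:=\bigl\{I+\eta(Ge_a\otimes e_s)(\gamma e_b\otimes e_{s'}-e_a\otimes e_s)^\top:\ P(s'\mid s,a)>0,\ b\in\Aset\bigr\}.
\]
This family allows any next action $b$, so it loses the last inequality in \eqref{eq:overshoot}. Its threshold is strictly below $\gc$ whenever $\tau\ne0$.

\begin{proposition}\label{prop:sample}
Let $\eta\in(0,1]$. If $\gamma(2\Lambda-1)\le1$, then $\rho(\mathcal M)=1$. If $\gamma(2\Lambda-1)>1$ and $P(j\mid i,a)>0$ for all $a$ and all distinct $i,j\in\{1,2,3\}\subseteq\Sset$, then $\rho(\mathcal M)>1$.
\end{proposition}
\begin{proof}
Each member has the eigenvalue one and acts on $x$ as a move with target $\gamma x(s',b)$. Put $\kappa:=\gamma(2\Lambda-1)$. If $\kappa\le1$ and $\norm{x_0}\le1$, then Theorem~\ref{thm:overshoot} and induction keep all targets in $[-1,1]$. All products therefore have norm at most $2\Lambda-1$.

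Let $\kappa>1$, and suppose $x(1,1)\ge t$ and $x(2,1)\le-t$ with $t>0$. Apply the limit map of Lemma~\ref{lem:attain} to row $3$ with $h=\gamma x(1,1)$ and $l=\gamma x(2,1)$. This gives $x(3,1)\ge\kappa t$. Apply it next to row $1$ with $h=\gamma x(2,1)$ and $l=\gamma x(3,1)$, which gives $x(1,1)\le-\kappa t$. After three such rounds the states resume their original roles. Thus a limit of products has spectral radius at least $\kappa^3$. By continuity, some product has spectral radius greater than one.
\end{proof}

\section{Stochastic dueling Q-learning}
\subsection{Constant step-sizes}
Throughout this subsection the samples are i.i.d.\ and $\eta_k=\eta\in(0,1]$. Constants may depend on the MDP, on $d$, and on $\tau$, but not on $\eta$ or $Q_0$.

Fix $\Sset_0\subseteq\Sset$ with at least two states. A \emph{word} is a finite sequence of samples $(s,a,s')$ of positive probability with $s,s'\in\Sset_0$. Through \eqref{eq:update}, a word acts on tables restricted to $\Sset_0$.

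\begin{definition}
A Lipschitz self-map $\Psi$ of $\R^{\Sset_0\times\Aset}$ is \emph{realizable} if for every $\varepsilon>0$ there is $T$ with the following property. For every $\eta\in(0,1]$, some word $W$ of length at most $T/\eta$ satisfies
\[
 \sup_Q\frac{\norm{W(Q)-\Psi(Q)}}{1+\norm Q}\le\varepsilon .
\]
\end{definition}

By the triangle inequality, compositions of realizable maps are realizable, and so are their Lipschitz limits in the displayed distance. A complete move for a positive-probability sample with $s'\ne s$ is realizable. Indeed, its target does not change under repetition, and $(1-\eta)^{\lceil t/\eta\rceil}\le e^{-t}$. The next lemma turns a realizable expansion into a tail bound.

\begin{lemma}\label{lem:steer}
Suppose that $\Psi$ and a constant map $Q\mapsto\bar Q$ are realizable. Suppose also that there are a Lipschitz function $H$ with $H(\bar Q)>0$ and constants $g_0>1$ and $K$ such that
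\begin{equation}\label{eq:expand}
 H(Q)>0\quad\Longrightarrow\quad H(\Psi Q)\ge g_0H(Q)\ \text{ and }\ \norm{\Psi Q}\le K(1+H(\Psi Q)).
\end{equation}
Then there is $c_1>0$ such that, for every $Q_0$ and $\eta\in(0,1]$,
\begin{equation}\label{eq:lower}
 \Prob(\norm{Q_k}>x)\ge x^{-c_1/\eta}\qquad\text{whenever }x\ge2\text{ and }k\ge\frac{c_1\log x}{\eta}.
\end{equation}
Moreover, $\sup_k\norm{Q_k}=\infty$ almost surely.
\end{lemma}
\begin{proof}
Put $h_0:=H(\bar Q)/2$ and
\[
 \mathcal C:=\{Q:\ H(Q)\ge h_0,\ 1+\norm Q\le BH(Q)\}.
\]
Choose $B$ so large that $\bar Q$ is an interior point of $\mathcal C$ and $1+\norm{\Psi Q}\le\frac B4H(\Psi Q)$ whenever $H(Q)\ge h_0$. Let $L$ be a Lipschitz constant of $H$. Let $W$ approximate $\Psi$ with an accuracy $\varepsilon\le1/4$ for which $1-L\varepsilon B\ge\max\{1/2,g_0^{-1/2}\}$.

For $Q\in\mathcal C$, the approximation error is at most $\varepsilon BH(Q)\le\varepsilon BH(\Psi Q)$. Therefore
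\[
 H(WQ)\ge(1-L\varepsilon B)H(\Psi Q)\ge\sqrt{g_0}\,H(Q),\qquad
 1+\norm{WQ}\le\tfrac B2H(\Psi Q)\le BH(WQ).
\]
Thus $W$ preserves $\mathcal C$ and multiplies $H$ by at least $\sqrt{g_0}$ there.

A word $W_0$ that approximates the constant map with accuracy $\varepsilon'$ satisfies
\[
 \norm{W_0Q-\bar Q}\le\varepsilon'(1+\norm{\bar Q})+\varepsilon'\norm{Q-\bar Q}.
\]
For a small fixed $\varepsilon'$, it follows that $O(\log x)$ repetitions of $W_0$ bring every table of norm at most $x$ into $\mathcal C$. A further $O(\log x)$ repetitions of $W$ make $H$ exceed $|H(0)|+Lx$, and hence make the norm exceed $x$. The total length is at most an integer $n=O(\eta^{-1}\log x)$.

An entry of modulus greater than $x$ is preserved by samples taken at another state. Hence, from \emph{every} table, some sequence of exactly $n$ samples ends with norm greater than $x$. If $p_0$ is the smallest positive probability of a sample, then
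\[
 \Prob(\norm{Q_k}>x\mid\F_{k-n})\ge p_0^{\,n},\qquad k\ge n.
\]
This proves \eqref{eq:lower}. Applying it at $k=n,2n,\ldots$ shows that $\Prob(\sup_k\norm{Q_k}\le x)=0$.
\end{proof}

\subsubsection{Boundedness and tail analysis}
The required expansion exists as soon as the MDP contains three suitably connected states.

\begin{assumption}\label{ass}
There are three states, labeled $1,2,3$, with the following properties. For all distinct $i,j\in\{1,2,3\}$ and all $a$, one has $P(j\mid i,a)>0$, and $r(i,a,j)=:r(i,a)$ does not depend on $j$. The numbers $R_i:=\max_ar(i,a)$ are not all equal.
\end{assumption}

Some nondegeneracy is necessary. If the rewards have the form $r(s,a)$ and $\max_ar(s,a)$ is the same at all states, then every sampled error vanishes at $Q^\star$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, the following statements hold for every $Q_0$ and every $\eta\in(0,1]$.
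\begin{enumerate}
\item[(i)] If $\gamma<\gc$, then $\sup_k\norm{Q_k}$ has a deterministic bound independent of $\eta$.
\item[(ii)] If $\gamma\ge\gc$, then $V_{Q_k}$ is bounded below and $\limsup_k\max_sV_{Q_k}(s)=+\infty$ almost surely.
\item[(iii)] If $\gamma>\gc$, then the lower tail bound \eqref{eq:lower} holds.
\item[(iv)] If $\gamma>\gc$ and \eqref{eq:jsr} holds, then there are $c_1,c_2,\eta_0,x_0>0$ such that, for $\eta\le\eta_0$ and $x\ge x_0$,
\[
 x^{-c_1/\eta}\le\liminf_k\Prob(\norm{Q_k}>x)\le\limsup_k\Prob(\norm{Q_k}>x)\le x^{-c_2/\eta}.
\]
For such $\eta$, a stationary law exists, and every stationary law obeys the same two bounds.
\end{enumerate}
\end{theorem}
\begin{proof}
Statement (i) and the lower bound in (ii) follow from Theorem~\ref{thm:bounded}. For the rest, take $\Sset_0=\{1,2,3\}$, ordered so that $R_1\le R_2\le R_3$, and put $g:=\gamma\Lambda\ge1$.

\emph{Step 1: amplification.} Fix $s\in\Sset_0$ and $i,j\in\Sset_0\setminus\{s\}$, possibly equal. On the shifted row $Q(s,\cdot)-r(s,\cdot)$, the sample $(s,a,i)$ acts as a move with target $\gamma v_i$. By Lemma~\ref{lem:attain}, the map $\Psi_s^{i,j}$ that replaces row $s$ by
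\[
 r(s,\cdot)+\gamma v_j\one+\gamma(v_i-v_j)y^s
\]
is realizable. Here $y^s$ is a permutation of $y$ that places $\Lambda$ at an action maximizing $r(s,\cdot)$. The new value of state $s$ satisfies
\begin{equation}\label{eq:pump}
 v'_s\ge R_s+\gamma v_j+g(v_i-v_j),\qquad\text{with equality if }i=j .
\end{equation}

\emph{Step 2: reset.} The map $\Psi_3^{1,1}\circ\Psi_2^{1,1}\circ\Psi_1^{2,2}$ depends on $Q$ only through $v_2$, which it sends to $R_2+\gamma R_1+\gamma^2v_2$. Its powers converge to a constant map $Q\mapsto\bar Q$, which is therefore realizable. The values $\bar v_i$ of $\bar Q$ satisfy $(1-\gamma)\bar v_1=(R_1+\gamma R_2)/(1+\gamma)$. With $b_i:=R_i-(1-\gamma)\bar v_1$, it follows that
\[
 b_2\ge0,\qquad b_3>0,\qquad \bar v_3-\bar v_1=b_3 .
\]

\emph{Step 3: feedback.} Let $\Psi:=\Psi_3^{2,1}\circ\Psi_2^{3,1}$, and put
\[
 Y(Q):=v_3-\bar v_1,\qquad \Delta(Q):=\norm{Q(1,\cdot)-\bar Q(1,\cdot)}.
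\]
Since $|v_1-\bar v_1|\le\Delta$ and $0\le g-\gamma\le g$, inequality \eqref{eq:pump} gives $v_2'-\bar v_1\ge b_2+gY-g\Delta$. A second application gives
\begin{equation}\label{eq:Y}
 Y(\Psi Q)\ge b_3+g^2Y(Q)-(g+g^2)\Delta(Q),\qquad \Delta(\Psi Q)=\Delta(Q).
\end{equation}
Also, $\Psi Q$ is a Lipschitz function of row $1$ and $v_3$. Hence, for some constant $K_0$,
\begin{equation}\label{eq:size}
 \norm{\Psi Q}\le K_0(1+|Y(Q)|+\Delta(Q)).
\end{equation}

\emph{Step 4: proof of (ii).} By \eqref{eq:Y}, $Y(\Psi^n\bar Q)\ge nb_3$. The constant maps with values $\Psi^n\bar Q$ are realizable. Thus, for every $x$, a single word takes all restricted tables of norm at most $x$ to tables of norm greater than $x$. This word occurs almost surely in the sample sequence, so $\sup_k\norm{Q_k}=\infty$ almost surely. If $V_{Q_k}$ were bounded above on such a path, the targets would be bounded, and Theorem~\ref{thm:overshoot} would bound $Q_k$. This proves (ii).

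\emph{Step 5: proof of (iii).} For $g>1$, set $B_0:=(1+g+g^2)/(g^2-1)$ and $H:=Y-B_0\Delta$. Then $H(\bar Q)=b_3>0$, and \eqref{eq:Y} yields
\[
 H(\Psi Q)\ge g^2H(Q)+\Delta(Q).
\]
If $H(Q)>0$, this implies $\Delta(Q)\le H(\Psi Q)$ and $0<Y(Q)\le(1+B_0)H(\Psi Q)$. Together with \eqref{eq:size}, we obtain \eqref{eq:expand} with $g_0=g^2$. Lemma~\ref{lem:steer} gives (iii).

\emph{Step 6: proof of (iv).} The lower bound is (iii), and the upper bound is Lemma~\ref{lem:upper} in the Appendix. The chain is Feller and, by the upper bound, tight. The Krylov--Bogolyubov theorem therefore provides a stationary law. Both bounds hold for every $Q_0$, so Fatou's lemma, applied to the event and to its complement, transfers them to any stationary law.
\end{proof}

In case (iv), the stationary moments of order below $c_2/\eta$ are finite, and those of order at least $c_1/\eta$ are infinite. In particular, the expectation bound of~\cite{lee} cannot be strengthened to a sub-Gaussian or subexponential bound that is uniform in time. We do not determine the exact tail exponent, nor the tail at $\gamma=\gc$. The exponents can be large, so the excursions need not be visible in a short simulation.

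\subsubsection{Example}
The experiment in~\cite[Section~6.2.2]{lee} has only two states, but Lemma~\ref{lem:steer} applies to it directly. There, $m=2$, $\gamma=0.9$, $\alpha=\beta=0.2$, and $d\equiv1/4$. Action $1$ keeps the state with probability $0.95$, and action $2$ changes it with probability $0.95$. The rewards are $r(1,\cdot)=(0,0.2)$ and $r(2,\cdot)=(1,0.9)$. Thus $\tau=1/3$ and $\eta=0.3$.

We first verify \eqref{eq:jsr}. Write the error in row $s$ as $(p_s+z_s,\,p_s-z_s)$. A policy selects the entry $\xi_s=p_s\pm z_s$, and its mean mode is
\[
 p'_s=0.9p_s+0.045(\xi_1+\xi_2),\qquad z'_s=0.95z_s+0.02025(\xi_s-\xi_{3-s}).
\]
All modes are block triangular in the coordinates $p_1-p_2$, $(z_1,z_2)$, $p_1+p_2$. The diagonal blocks have norms at most $0.9$, $0.9905$, and $0.99$. Hence the JSR is at most $0.9905$.

Next, put $l_1:=2$, $l_2:=10$, and $\bar Q(s,a):=r(s,a)+\gamma l_s$, so that $V_{\bar Q}(s)=l_s$. Write $Q(s,\cdot)-\bar Q(s,\cdot)=G\theta$. The difference $v_s-l_s$ lies between the two entries of $G\theta$. Therefore the sample $(s,1,s)$ replaces $\theta_1$ by $(1-\eta)\theta_1+\eta t$, where $t$ lies between
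\[
 \tfrac9{10}\theta_1-\tfrac1{30}\theta_2\quad\text{and}\quad\tfrac3{10}\theta_1+\tfrac{17}{30}\theta_2 .
\]
In particular, $|t|\le\frac{14}{15}\norm\theta$. By symmetry, the pair of samples $(s,1,s),(s,2,s)$ contracts $\norm\theta$ by $1-\eta/15$. Resetting either row to its value in $\bar Q$ is thus realizable.

After resetting row $s$, make two complete moves with next state $3-s$, first at the action with the larger reward and then at the other action. Since $\gamma(1+\tau(1-\tau))=1.1$, the result satisfies
\[
 v'_s\ge l_s+1.1(v_{3-s}-l_s).
\]
Let $\Psi$ perform this operation for $s=1$ and then for $s=2$. It depends only on $v_2$ and gives $v_2'\ge1.21v_2-1.22$. Hence \eqref{eq:expand} holds with $H:=v_2-6$ and $g_0=1.21$, and $H(\bar Q)=4$.

Consequently, with the parameters of that experiment, the iterates are almost surely unbounded and satisfy \eqref{eq:lower}, although the mean recursion converges exponentially. Q-learning started at zero and driven by the same samples never leaves $[0,10]$.

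\subsection{Diminishing step-sizes and adaptive exploration}
We finally consider the sampling model of the classical Q-learning theorem~\cite{watkins,tsitsiklis}. The triple $(s_k,a_k,\eta_k)$ is now an arbitrary $\F_k$-measurable choice, and $s'_k$ has conditional law $P(\cdot\mid s_k,a_k)$. Assume that, almost surely,
\begin{equation}\label{eq:rm}
 \sum_k\eta_k\one\{(s_k,a_k)=(s,a)\}=\infty\ \text{ for all }(s,a),\qquad\sum_k\eta_k^2<\infty .
\end{equation}
This model includes online learning with history-dependent behavior.

\begin{theorem}\label{thm:rm}
\emph{(i)} If $\gamma(2\Lambda-1)<1$, then on every MDP, \eqref{eq:rm} implies $Q_k\to Q^\star$ almost surely.

\emph{(ii)} Let $\gamma>\gc$. Consider the MDP on $\mathbb Z/3\mathbb Z$ with zero rewards in which every action leads from $s$ to $s+1$. For every deterministic sequence $\eta_k\in[0,1]$ with $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$, and every $Q_0$ in a nonempty open set, some order of updates satisfies \eqref{eq:rm} and makes $Q_k$ unbounded.
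\end{theorem}
\begin{proof}
(i) Since $\Lambda\le2\Lambda-1$, Theorem~\ref{thm:bounded} bounds $Q_k$, and hence $\delta_k$, deterministically. By \eqref{eq:rm} and martingale convergence, the tails
\[
 Z_k:=\sum_{j\ge k}\eta_j\bigl(\delta_j-\E[\delta_j\mid\F_j]\bigr)(Ge_{a_j}\otimes e_{s_j})
\]
exist and tend to zero almost surely. Fix such a path. The sequence $X_k:=Q_k-Q^\star+Z_k$ evolves by moves with targets $(F(Q_k)-Q^\star+Z_k)(s_k,a_k)$.

Let $L:=\limsup_k\norm{X_k}<\infty$ and $\varepsilon>0$. From some time $k_0$ on, these targets have modulus at most $\gamma L+\varepsilon$. By linearity, each row is the sum of two sequences of moves. The first starts from zero at time $k_0$ and uses these targets, so Theorem~\ref{thm:overshoot} bounds it by $(2\Lambda-1)(\gamma L+\varepsilon)$. The second starts from the row of $X_{k_0}$ and uses zero targets, so it tends to zero by Lemma~\ref{lem:zero} in the Appendix. Letting $\varepsilon\downarrow0$ gives $L\le\gamma(2\Lambda-1)L$, and hence $L=0$.

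(ii) Let $\mathcal O$ be the open set of Lemma~\ref{lem:cycle} in the Appendix. From any table in $\mathcal O$ and for any $j$, a finite sequence of complete moves that uses every state-action pair ends in $\mathcal O\cap\{\norm Q>j\}$. By Lemma~\ref{lem:moves}(i) and continuity, this remains true when each complete move is replaced by sufficiently many repetitions with the given step-sizes. We may take each run of repetitions to have total step-size at least one. Concatenating these blocks for $j=1,2,\ldots$ proves the claim.
\end{proof}

\begin{remark}\label{rem:compare}
The condition in (i) reads $\Lambda<(1+\gamma)/(2\gamma)$. The explicit gain interval of~\cite[Lemma~5.9]{lee} is
\[
 \left|\frac{m\alpha}\beta-1\right|<\frac{d_{\min}(1-\gamma)}{d_{\max}(1+\gamma)},
\]
where $d_{\min}$ and $d_{\max}$ are the extreme values of $d$. It implies $\chi<(1+\gamma)/(2\gamma)$. Since $\Lambda<\chi$ whenever $\chi>1$, our range is strictly larger, and it does not depend on the sampling. For uniform behavior, single-timescale V-SHARE is the recursion \eqref{eq:update} with $\tau>0$. The condition of~\cite{saha} then reads $(m-1)\tau<(1-\gamma)/(1+\gamma)$, whereas (i) allows $(m-1)\tau<(1-\gamma)/(2\gamma)$. We leave open convergence under arbitrary exploration for $1/(2\Lambda-1)\le\gamma\le\gc$.
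\end{remark}

\appendix
\section*{Appendix}
\section{Stochastic bounds}

\begin{lemma}\label{lem:upper}
In the i.i.d.\ model, suppose that \eqref{eq:jsr} holds. There are $c_2,\eta_0,x_0>0$ such that $\limsup_k\Prob(\norm{Q_k}>x)\le x^{-c_2/\eta}$ for every $Q_0$, every constant step-size $\eta\in(0,\eta_0]$, and every $x\ge x_0$.
\end{lemma}
\begin{proof}
The modes $A_\pi(\bar\eta)$ are strict contractions in a common norm. Every norm can be approximated within a factor arbitrarily close to one by a norm
\[
 N(X)=\Bigl(\sum_j\langle f_j,X\rangle^{2t}\Bigr)^{1/(2t)},
\]
with finitely many vectors $f_j$ and a positive integer $t$. We may therefore take the common norm to have this form. Its square is smooth away from zero and homogeneous of degree two, so it has a Lipschitz gradient.

Put $X_k:=Q_k-Q^\star$ and $U_k:=1+N(X_k)^2$. Since $A_\pi(\eta)=(1-\eta/\bar\eta)I+(\eta/\bar\eta)A_\pi(\bar\eta)$, equation \eqref{eq:mean} gives
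\[
 N(\E[X_{k+1}\mid\F_k])\le(1-c\eta)N(X_k)
\]
for some $c>0$ and all $\eta\le\min\{1,\bar\eta\}$. By \eqref{eq:update}, $\norm{X_{k+1}-X_k}=O(\eta\sqrt{U_k})$ for every sample. Set $\zeta_k:=U_{k+1}/U_k-1$. Expanding $N^2$ about the conditional mean gives a constant $C$ such that
\[
 |\zeta_k|\le C\eta,\qquad \E[\zeta_k\mid\F_k]\le-c\eta\,\frac{U_k-1}{U_k}+C\eta^2 .
\]
For small $\eta$, the last expression is at most $-c\eta/4$ on $\{U_k\ge2\}$.

Let $c_2:=\min\{1/C,\,c/(8C^2),\,1/c\}$ and $p:=c_2/\eta$. Take $\eta_0\le c_2$, so that $p\ge1$. Since $|p\zeta_k|\le1$,
\[
 (1+\zeta_k)^p\le e^{p\zeta_k}\le1+p\zeta_k+p^2\zeta_k^2 .
\]
On $\{U_k\ge2\}$, the conditional mean of the right side is at most $1-cc_2/8$. On $\{U_k<2\}$, one has $U_{k+1}^p\le e2^p$. Hence
\[
 \E U_{k+1}^p\le(1-cc_2/8)\E U_k^p+e2^p,\qquad\limsup_k\E U_k^p\le\frac{8e}{cc_2}\,2^p .
\]
For large $x$, the event $\norm{Q_k}>x$ implies $U_k\ge c'x^2$ with a constant $c'>0$. Markov's inequality bounds the limit superior of its probability by $\frac{8e}{cc_2}\bigl(2/(c'x^2)\bigr)^p$. Because $p\ge1$, this is at most $x^{-p}$ beyond a threshold $x_0$ independent of $\eta$.
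\end{proof}

\section{Auxiliary facts on arbitrary update orders}
The first lemma is a special case of known convergence results for relaxed projections~\cite{aharoni}. We include its short proof.

\begin{lemma}\label{lem:zero}
Let $q_k$ evolve by moves at actions $a_k$ with zero targets. If $\sum_{k:a_k=a}\eta_k=\infty$ for every $a$, then $q_k\to0$.
\end{lemma}
\begin{proof}
Use the norm $|q|_G^2:=q^\top G^{-1}q$. If $p(a_k)=0$, then
\[
 |q_{k+1}-p|_G^2=|q_k-p|_G^2-\eta_k(2-\eta_k)q_k(a_k)^2 .
\]
Taking $p=0$ shows that $q_k$ is bounded and $\sum_k\eta_kq_k(a_k)^2<\infty$.

Suppose that $p\ne0$ is a limit point. Choose $c>0$ and a $|\cdot|_G$-ball about $p$ on which $|q(a)|\ge c$ for every $a$ with $p(a)\ne0$. Inside this ball, a move at such an action has length $\eta_k|q_k(a_k)|\le\eta_kq_k(a_k)^2/c$, and these bounds are summable. The other moves do not increase the distance to $p$. After a sufficiently late and sufficiently close visit to $p$, the sequence therefore stays in the ball. This forces $\sum_{k:a_k=a}\eta_k<\infty$ whenever $p(a)\ne0$, a contradiction.
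\end{proof}

\begin{lemma}\label{lem:cycle}
Let $g:=\gamma\Lambda>1$. For the MDP of Theorem~\ref{thm:rm}(ii), there are a nonempty open set $\mathcal O$ and a continuous map $\Psi$ with $\Psi(\mathcal O)\subseteq\mathcal O$ whose orbits in $\mathcal O$ are all unbounded. The map $\Psi$ is a locally uniform limit of finite sequences of complete moves that use every state-action pair.
\end{lemma}
\begin{proof}
Since $g>1$, we have $\tau\ne0$. We define open sets $\mathcal O_s$ and a stage that maps $\mathcal O_s$ into $\mathcal O_{s-1}$. Then $\mathcal O:=\mathcal O_0$, and $\Psi$ consists of three stages.

\emph{Case $\tau<0$.} Let $\mathcal O_s:=\{v_{s+1}>0>v_{s+2}\}$. By repeated sweeps, set row $s$ to $\gamma v_{s+1}\one$ and then row $s+1$ to $\gamma v_{s+2}\one$. Finally, sweep repeatedly over actions $2,\ldots,m$ of row $s$, whose target is now negative. As in Lemma~\ref{lem:attain}, the new values satisfy $v'_s\ge gv_{s+1}$ and $v'_{s+1}<0$. Thus the stage ends in $\mathcal O_{s-1}$, and the positive value has grown by a factor of at least $g$.

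\emph{Case $\tau>0$.} Let $\mathcal O_s$ consist of the tables in which all gaps $Q(i,j)-Q(i,j+1)$ are positive and
\[
 Q(s+1,m)>0,\qquad Q(s,1)<0,\qquad Q(s+2,1)<0 .
\]
A stage is a forward sweep of row $s$ followed by a backward sweep of row $s+1$. Choose $c>0$ such that all gaps are at least $\tau c$ and $Q(s+1,m)\ge c$. Then $v_{s+1}\ge\Lambda c$, so the forward target is at least $gc$.

Put $c':=(1+\omega(g-1))c$, with $\omega$ as in Lemma~\ref{lem:attain}. By \eqref{eq:forward}, row $s$ ends with gaps at least $\tau c'$ and last entry at least $gc\ge c'$. The backward target is $\gamma Q(s+2,1)<0$. By \eqref{eq:backward}, row $s+1$ ends with a negative first entry, and each of its new gaps is at least the minimum of its old gaps and $\tau Q(s+1,m)$.

Hence the stage ends in $\mathcal O_{s-1}$, and the bounds with $c$ remain valid. Once a row has had its forward sweep, its next backward sweep keeps its gaps at least $\tau c'$. After three stages every row has had a forward sweep, so the bounds hold with $c'$ in place of $c$. Since $c'/c$ is a fixed number greater than one, the orbit is unbounded.
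\end{proof}

\begin{thebibliography}{99}
\bibitem{watkins} C. J. C. H. Watkins and P. Dayan. Q-learning. \emph{Machine Learning}, 8:279--292, 1992.

\bibitem{wang} Z. Wang, T. Schaul, M. Hessel, H. van Hasselt, M. Lanctot, and N. de Freitas. Dueling network architectures for deep reinforcement learning. In \emph{International Conference on Machine Learning}, 2016.

\bibitem{daley} B. Daley, P. Nagarajan, M. White, and M. C. Machado. An analysis of action-value temporal-difference methods that learn state values. \emph{Reinforcement Learning Journal}, 6:2619--2636, 2025.

\bibitem{lee} D. Lee. Spectral analysis of dueling Q-learning. arXiv:2607.08340, 2026.

\bibitem{tang} Y. Tang, R. Munos, M. Rowland, and M. Valko. VA-learning as a more efficient alternative to Q-learning. In \emph{International Conference on Machine Learning}, 2023.

\bibitem{saha} K. Saha, H. Masoudi, X. Sheng, D. Baumann, J. Pajarinen, and A. Mustafin. V-SHARE: Provable convergence guarantees for advantage-based algorithms. arXiv:2610.21448, 2026.

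\bibitem{tsitsiklis} J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. \emph{Machine Learning}, 16:185--202, 1994.

\bibitem{gosavi} A. Gosavi. Boundedness of iterates in Q-learning. \emph{Systems \& Control Letters}, 55:347--349, 2006.

\bibitem{kesten} H. Kesten. Random difference equations and renewal theory for products of random matrices. \emph{Acta Mathematica}, 131:207--248, 1973.

\bibitem{gurbuzbalaban} M. G\"urb\"uzbalaban, U. \c{S}im\c{s}ekli, and L. Zhu. The heavy-tail phenomenon in SGD. arXiv:2006.04740, 2020.

\bibitem{hodgkinson} L. Hodgkinson and M. W. Mahoney. Multiplicative noise and heavy tails in stochastic optimization. arXiv:2006.06293, 2020.

\bibitem{srikant} R. Srikant and L. Ying. Finite-time error bounds for linear stochastic approximation and TD learning. In \emph{Conference on Learning Theory}, 2019.

\bibitem{chen} Z. Chen, S. T. Maguluri, S. Shakkottai, and K. Shanmugam. A Lyapunov theory for finite-sample guarantees of Markovian stochastic approximation. \emph{Operations Research}, 72(4):1352--1367, 2024.

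\bibitem{meshulam} R. Meshulam. On products of contractions. \emph{Discrete Mathematics}, 154:307--310, 1996.

\bibitem{bauschke} H. H. Bauschke and T. T. Tung. Extending Meshulam's result on the boundedness of orbits of relaxed projections onto affine subspaces from finite to infinite-dimensional Hilbert spaces. arXiv:2602.00544, 2026.

\bibitem{anderson} R. Anderson, L. Lov\'asz, P. Shor, J. Spencer, \'E. Tardos, and S. Winograd. Disks, balls, and walls: Analysis of a combinatorial game. \emph{American Mathematical Monthly}, 96:481--493, 1989.

\bibitem{paterson} M. Paterson, Y. Peres, M. Thorup, P. Winkler, and U. Zwick. Maximum overhang. \emph{American Mathematical Monthly}, 116:763--787, 2009.

\bibitem{jungers} R. M. Jungers. \emph{The Joint Spectral Radius: Theory and Applications}. Springer, 2009.

\bibitem{aharoni} R. Aharoni and Y. Censor. Block-iterative projection methods for parallel computation of solutions to convex feasibility problems. \emph{Linear Algebra and its Applications}, 120:165--175, 1989.
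\end{thebibliography}
\end{document}
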